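# Avoiding Long Homopolymers Can Achieve Capacity in DNA Data Storage With Deletions, Insertions, and Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many DNA storage systems limit the length of homopolymers, which nanopore sequencers tend to shorten. The efficiency of this constraint is hard to judge in the presence of deletions and insertions, because the relevant capacities are unknown. In this paper, we compare the constrained and unconstrained capacities exactly without computing either.

We consider one read of a long strand. The deletion probability is non-decreasing in the run-length $r$, the substitution probability is constant and positive, and the insertion probability is constant. We give an explicit condition under which a finite run-length limit achieves capacity and randomized unconstrained coding does not. For small error rates, we also give a condition under which a limit is strictly suboptimal.

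The two conditions meet for exponential growth. Let the deletion probability be $\min(3/4,\,pe^{\alpha(r-1)})$ with $0<\alpha\le 2$, and let the substitution and insertion probabilities be $\Theta(p)$ and $O(p)$. As $p\to0$, the smallest limit that achieves capacity is $\lfloor L_p+o(1)\rfloor$, where $L_p$ is the length at which a run is expected to lose $\ln\ln(1/p)$ nucleotides. For linear growth with slope $p^a$, $0<a<2$, we determine the smallest limit up to a constant factor.

## 1 Introduction

A DNA storage system writes data into strands over four nucleotides and recovers the data by sequencing. Both steps delete, insert, and substitute nucleotides. These errors can depend on the strand, in particular on its homopolymers, or runs of equal nucleotides. A code designer has two options.

- **Constrained coding.** No codeword contains a run longer than a limit $m$. Error-prone strands are never written, but there are fewer strands to choose from.
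- **Unconstrained coding.** The codewords are randomized. Long runs are then rare, and the error-correcting code deals with those that occur.

Weindel, Gimpel, Grass, and Heckel [WGGH23] compare these options for substitution errors and conclude that constraints are inefficient in existing systems. Their measurements also show one strong dependence on the run-length. In the nanopore data of [SGPY21], they estimate that the deletion rate grows exponentially with the run-length, while the substitution and insertion rates stay flat. Their theory does not cover this case. They leave deletions and insertions open because the capacities of such channels are unknown.

We ask which limits $m$ achieve capacity on a channel of this kind. Let $C$ be the capacity, and let $C_m$ be the capacity under the limit $m$. One might expect $C_m<C$ for every $m$, as for a noiseless channel, so that long runs should be made rare but never forbidden. We show that this can fail, and we locate the smallest limit $m^*$ with $C_{m^*}=C$.

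In our model, a nucleotide in a run of length $r$ is deleted with probability $d_r$. The substitution probability $s>0$ and the insertion probability $\iota$ do not depend on $r$. Our main finding concerns the growth model $d_r=\min(3/4,\,pe^{\alpha(r-1)})$ with fixed $0<\alpha\le2$, $s=\Theta(p)$, and $\iota=O(p)$. With $\Lambda=\ln(1/p)$, we prove that

$$
m^*=\left\lfloor\, 1+\frac{\Lambda-\ln\Lambda+\ln\ln\Lambda+\ln\alpha}{\alpha}+o(1)\right\rfloor\qquad\text{as }p\to0 .
$$

Thus $m^*$ is one of two consecutive integers. It is determined exactly whenever the expression inside the floor stays away from the integers.

The result follows from two conditions that are not asymptotic in $p$. The first is sufficient for $C_m=C$ and can be applied at any noise level. It also shows that long runs must have vanishing frequency in every capacity-achieving sequence of codes. The second is necessary for $C_m=C$ when the error rates in runs of length at most $m$ sum to at most $2\%$.

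Section 2 reviews earlier work. Section 3 defines the channel, states the two conditions, and applies them to different growth models. Section 4 evaluates the sufficient condition at error rates of a few percent. The proofs are in the appendices.

## 2 Related Work

The trade-off between avoiding and correcting errors predates DNA storage. Immink [Imm97] proposes weakly constrained codes, which allow rare violations of a constraint. Buzaglo and Siegel [BS17] combine weak constraints with error correction for flash memory. Weindel et al. [WGGH23] study the trade-off for run-length dependent substitutions in DNA. We take the question and the growth models from their paper.

Dobrushin [Dob67] proves the coding theorem for independent synchronization errors. The capacity is unknown even for the deletion channel [CR21], although Kanoria and Montanari [KM13] obtain its expansion at low noise. Con and Ribeiro [CR25] extend the coding theorem to input-dependent errors, including run-length dependent deletions. For a channel that deletes only in runs above a threshold, they give rates that beat avoiding those runs. Chen, Milenkovic, Ribeiro, and Sima [CMRS26] use forbidden patterns to bound the capacity of a deterministic contextual deletion channel. Bounds of this kind decide whether $C_m=C$ only when they are strong enough to separate or match the two capacities.

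The closest results on the exact optimality of constraints concern sticky channels, which neither create nor destroy runs and therefore reduce to memoryless channels [Mit08]. Kovačević [Kov26] and Bouette, Pearson, Con, and Ribeiro [BPCR26] find sticky channels whose capacity is achieved by zero-error codes that restrict the run-lengths. Varshney [Var26] designs finite-state channels on which a prescribed constraint achieves the feedback capacity and violations incur a rate penalty. In these works, the constraint is shown to be optimal by evaluating the capacity. Our channel creates, destroys, and merges runs, and no formula for its capacity is known. We know of no earlier determination of $m^*$ for such a channel.

Our proofs draw on several classical ideas. The sufficient condition uses the Kuhn–Tucker conditions [Gal68], with the input length as a cost, as in [Abd93, Mit08]. The necessary condition conveys information through the positions of a rare word, as in the pulse-position scheme of Verdú [Ver90]. To locate these positions, we use that a source of high entropy seldom repeats itself, in the spirit of Ornstein and Weiss [OW93]. The statistics of good codes are studied more generally by Shamai and Verdú [SV97].

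## 3 Homopolymers Under Deletions, Insertions, and Substitutions

We first define the channel and the constrained capacity. We then state when a run-length limit does and does not achieve capacity. Finally, we compare the two conditions for different increases in the deletion rate.

### 3.1 Notation and preliminaries

Words are over the alphabet $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, and $|x|$ is the length of $x$. A run is a maximal block of equal letters. The set $\mathcal A_m$ consists of the words with no run longer than $m$, and $\mathcal A_\infty$ consists of all words. We write $\kappa_m(x)$ for the number of runs of $x$ that are longer than $m$. Logarithms are natural, and $h$ is the binary entropy function.

**Definition 1.** ***The run-length varying deletion channel:*** Fix $0\le d_1\le d_2\le\cdots<1$, $0<s\le3/4$, and $0\le\iota\le1$. Given the input, the channel treats its letters independently.

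- A letter in a run of length $r$ is deleted with probability $d_r$. Otherwise it *survives*.
- A survivor is read correctly with probability $1-s$, and as each other letter with probability $s/3$.
- With probability $\iota$, a uniformly random letter is inserted after the read of a survivor.

The output is the concatenation of the resulting letters. Its distribution on input $x$ is denoted by $W_x$.

If an input is cut at a run boundary, its output is the concatenation of independent outputs of the two parts. We use this fact throughout.

**Definition 2.** ***Capacity and optimal limit:*** Let $a_m(n)$ be the maximum of $I(X;Y)$ over random inputs $X\in\mathcal A_m$ of length $n$, where $Y$ is the output. Define

$$
C_m=\limsup_{n\to\infty}\frac{a_m(n)}{n},\qquad C=C_\infty,\qquad m^*=\min\{m:\ C_m=C\},
$$

with $m^*=\infty$ if no finite $m$ qualifies.

Clearly $C_1\le C_2\le\cdots\le C\le\ln4$. We collect three standard facts, which are proved in Appendix A.

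**Lemma 1.** ***Basic properties:***

1. The limit in Definition 2 exists. It is the supremum of the rates achievable with vanishing maximal error probability by codes in $\mathcal A_m$.
2. If $X\in\mathcal A_m$ has a random length of at most $n$, then $I(X;Y)\le C_m\,\mathbb E|X|+o(n)$, uniformly in $X$.
3. If $\beta=d_j+s+\iota\le1/2$, then $C\ge\ln4-\frac1j\ln\frac43-h(\beta)-\beta\ln11$.

### 3.2 Conditions for achieving capacity

The encoder can imitate a long run by performing some of the deletions itself and sending the remaining letters in shorter runs. This shortens the input, at the price of some separators between the short runs. Theorem 1 compares the saving with the price. Its proof is in Appendix B.

**Theorem 1.** ***A sufficient condition:*** Let $\Gamma=\ln\frac{3(1-s)}{s}$. For $1\le r<L$, let $N_{L,r}$ be binomial with $L$ trials and success probability $\frac{1-d_L}{1-d_r}$. Let $0<R<C$ and $\lambda>0$. Suppose that for every $L>m$ there is an $r<L$ with

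$$
R\,\big(L-\mathbb E N_{L,r}\big)\ \ge\ 2\Gamma\left(\mathbb E\left\lfloor\frac{N_{L,r}}{r+1}\right\rfloor+L\,d_L^{\,L}\right)+\lambda. \tag{1}
$$

Then $C_m=C$. Moreover, uniformly over random inputs $X$ of length $n$,

$$
I(X;Y)\le Cn-\lambda\,\mathbb E\kappa_m(X)+o(n). \tag{2}
$$

By (2) and Fano's inequality, reliable codes whose rates tend to $C$ have on average $o(n)$ runs longer than $m$ per codeword. A uniformly random input has $(\frac34 4^{-m}+o(1))n$ such runs in expectation. Its information rate, which is the rate of randomized unconstrained coding, is therefore at most $C_m-\frac34\lambda4^{-m}$.

**Corollary 1.** ***A finite limit at any noise level:*** Suppose that $d_\infty=\lim_r d_r<1$ and that, for some $r$,

$$
(r+1)(d_\infty-d_r)\,C>2\Gamma(1-d_\infty).
$$

Then $m^*<\infty$, and (2) holds for some finite $m$ and some $\lambda>0$.

*Proof.* Choose $R<C$ such that the inequality still holds with $R$ in place of $C$. Note that

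$$
L-\mathbb EN_{L,r}=L\,\frac{d_L-d_r}{1-d_r}\ge L(d_L-d_r). \tag{3}
$$

Bound the floor in (1) by its argument. Since $Ld_L^L\to0$, the left side of (1) exceeds the right side by an amount linear in $L$, for all large $L$. ∎

A limit is suboptimal if a longer run often produces an output that constrained inputs can produce only through a rare error. Theorem 2 makes this precise. Its proof is in Appendix C.

**Theorem 2.** ***A necessary condition:*** Suppose that $d_m+s+\iota\le1/50$, and let

$$
\varepsilon=s+\iota+\max_{1\le r\le m}d_r^{\,r}.
$$

Consider the output of a single run of length $L>m$. Let $H_L$ be its entropy, and let $\pi_L$ be the probability that it contains $m+1$ consecutive equal letters. If $C_m=C$, then for every $L>m$,

$$
\pi_L\,\ln\frac1{3(m+1)\varepsilon}\ \le\ 3L(d_L+\varepsilon)+H_L. \tag{4}
$$

The output of a run is determined by the number of deletions and by the substitutions and insertions at the survivors. A non-negative integer variable with mean $t$ has entropy at most $1+\ln(1+t)$. Hence

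$$
H_L\le1+\ln(1+Ld_L)+L\big(h(s)+s\ln3+h(\iota)+\iota\ln4\big). \tag{5}
$$

### 3.3 Optimal limits for different deletion rate increases

We now apply the two conditions to growth models of [WGGH23], with deletions in place of substitutions. The proof of Theorem 3 is in Appendix D.

**Theorem 3.** ***The optimal run-length limit:*** Fix $d_{\max}\in(0,1)$. Let $p\to0$ with $s=\Theta(p)$ and $\iota=O(p)$, and write $\Lambda=\ln(1/p)$.

1. **Exponential growth.** Let $d_r=\min(d_{\max},\,pe^{\alpha(r-1)})$ for a fixed $\alpha$ with $0<\alpha<\frac{d_{\max}}{1-d_{\max}}\ln2$. Let $L_p$ be the positive real solution of

$$
L_p\,p\,e^{\alpha(L_p-1)}=\ln\Lambda .
$$

   For every $\delta\in(0,1/2)$ and all sufficiently small $p$,

$$
\lfloor L_p-\delta\rfloor\le m^*\le\lfloor L_p+\delta\rfloor .
$$

2. **Linear growth.** Let $d_r=\min(d_{\max},\,p+\alpha(r-1))$ with $\alpha=p^a$ for a fixed $a\in(0,2)$. Let $b=\min(1-a/2,\,3a/2)$. For all sufficiently small $p$,

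$$
\frac{\sqrt b}{4}\sqrt{\frac{\Lambda}{\alpha}}\ \le\ m^*\ \le\ 4\sqrt{\frac{\Lambda}{\alpha}}+2 .
$$

In both cases, (2) holds with $\lambda=1$ for every integer $m$ that is at least the stated upper bound.

For $d_{\max}=3/4$, the first part covers every $0<\alpha\le2$. Taking logarithms in the definition of $L_p$ gives $L_p\sim\Lambda/\alpha$ and then

$$
L_p=1+\frac{\Lambda-\ln\Lambda+\ln\ln\Lambda+\ln\alpha}{\alpha}+o(1),
$$

which yields the formula in the introduction.

The double logarithm has a simple explanation. A run that is expected to lose $t$ letters arrives intact with probability about $e^{-t}$. An intact run of a forbidden length is worth about $\Lambda$ nats, since constrained inputs imitate it only with probability about $p$. The lost letters cost on the order of $t$ nats. The two effects balance at $t\sim\ln\Lambda$.

A finite optimal limit does not require fast growth or vanishing noise. Fix $p,s,\iota>0$ with $p<d_{\max}$ and $p+s+\iota\le1/50$. Consider the exponential or linear model, or the logarithmic model $d_r=\min(d_{\max},\,p+\alpha\ln r)$. Lemma 1 gives $C>0.95$ for all $\alpha$, and $d_r\to p$ for each fixed $r$ as $\alpha\to0$. Corollary 1, with $r$ large, therefore gives $m^*<\infty$ for every sufficiently small $\alpha>0$.

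## 4 Numerical Example

Theorem 1 gives small limits at error rates of a few percent. Let

$$
s=\iota=0.02,\qquad d_r=\min\big(3/4,\ 0.01\,e^{(r-1)/2}\big).
$$

The deletion rate rises from $1\%$ for isolated letters to $12\%$ in runs of length six. This is of the order reported for nanopore reads in [WGGH23]. The model is an illustration rather than a fit, and its values for longer runs are extrapolated.

Here $2\Gamma<10$, and Lemma 1 with $j=2$ gives $C>0.88$. We evaluate (1) with $R=0.88$ and $r=6$. For $L\ge10$, the success probability of $N_{L,6}$ is below $0.285$.

| $L$ | Left side of (1), at least | $\mathbb E\lfloor N_{L,6}/7\rfloor$, at most | $Ld_L^L$, at most | Right side without $\lambda$, at most |
|---|---|---|---|---|
| $9$ | $3.82$ | $0.108$ | $0.039$ | $1.47$ |
| $10$ | $6.29$ | $0.011$ | $0.564$ | $5.75$ |
| $11,12,13$ | $6.92$ | $0.063$ | $0.465$ | $5.28$ |
| $\ge14$ | $0.629L$ | $0.0408L$ | $0.0179L$ | $0.587L$ |

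Condition (1) holds with $\lambda=1/2$ for all $L>8$. Hence $C_8=C$ for this channel, and every run longer than eight lowers the bound (2) by half a nat.

## 5 Conclusion

When the deletion rate grows sufficiently with the run-length, forbidding long homopolymers achieves capacity, and using them with positive frequency does not. For exponential growth at low noise, in the range of Theorem 3, we have determined the smallest optimal limit up to rounding.

The results have limitations. They concern one read of a long strand, they require a positive substitution rate, and only the deletion rate depends on the run-length. For linear growth, the constant in $m^*$ remains open. We also do not know whether $m^*$ is finite when the deletion rate is constant.

Finally, the gain over randomization that we prove is of order $4^{-m}$, and the optimal limit grows as the noise decreases. The results are therefore compatible with the practical recommendation of [WGGH23] against short limits.

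## Appendix A: Proof of Lemma 1

**Part 1.** Fix a block length $b$ and an input distribution that attains $a_m(b)$, with output distribution $Q$. Draw each codeword independently as $k$ independent blocks $x_1,\dots,x_k$. After each block, place one letter that differs from its neighbors. To reach any desired length, pad with at most $b$ isolated letters. The codewords lie in $\mathcal A_m$.

There are at most $(3(2b+1))^k$ ways to cut the output into block outputs $y_1,\dots,y_k$, separator outputs, and a remainder. The decoder accepts a codeword if, for some cutting with all $Q(y_i)>0$,

$$
\sum_{i=1}^k\ln\frac{W_{x_i}(y_i)}{Q(y_i)}\ge k\,(a_m(b)-1).
$$

The transmitted codeword is accepted with probability tending to one, by the law of large numbers. By Markov's inequality, any other codeword passes the test for a given cutting with probability at most $e^{-k(a_m(b)-1)}$.

A union bound and expurgation show that every rate below $(a_m(b)-1-\ln(6b+3))/(b+1)$ is achievable. Thus every rate below $\limsup a_m(n)/n$ is achievable. By Fano's inequality, no rate above $\liminf a_m(n)/n$ is achievable.

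**Part 2.** Conditioning on the length gives $I(X;Y)\le\ln(n+1)+\mathbb E\,a_m(|X|)$. Moreover, $\max_{j\le n}(a_m(j)-C_mj)=o(n)$.

**Part 3.** Let $X$ be uniform over the words of length $n$ whose letters in positions $j+1,2j+1,\dots$ differ from their predecessors. Then $X\in\mathcal A_j$ and $H(X)\ge n(\ln4-\frac1j\ln\frac43)$.

For each input letter, make a record with one of $12$ values. If the letter is deleted, record the letter. Otherwise, record the substitution offset modulo $4$ and whether an insertion follows. The records and $Y$ determine $X$. Each record differs from the error-free value with probability at most $\beta$, so $H(X\mid Y)\le n(h(\beta)+\beta\ln11)$. ∎

## Appendix B: Proof of Theorem 1

We first show that short runs can reproduce the number of survivors of a long run exactly. We then show that an optimal input never uses the long run.

**Lemma 2.** ***Imitating a long run:*** Let $1\le r<L$ and $N=N_{L,r}$. There is a random, possibly empty, list of run-lengths, in which some entries equal to $1$ are marked as separators, with the following properties.

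1. No two unmarked entries are adjacent.
2. The entries sum to at most $N$, and there are at most $\lfloor N/(r+1)\rfloor$ separators.
3. If each letter of a run of length $j$ in the list is deleted independently with probability $d_j$, the total number of survivors has distribution $\mathrm{Bin}(L,1-d_L)$.

*Proof.* We claim that for $a\ge1$ and $\delta\ge d_a$, the distribution $\mathrm{Bin}(a,1-\delta)$ is a mixture of the distributions $\mathrm{Bin}(j,1-d_j)$, $0\le j\le a$. Here $j=0$ stands for the point mass at zero. Indeed, $\mathrm{Bin}(a,1-\delta)$ is the distribution of $\mathrm{Bin}(J,1-d_a)$ with $J\sim\mathrm{Bin}(a,\frac{1-\delta}{1-d_a})$. The components $J=0$ and $J=a$ have the required form. For $0<J<a$, use induction on $a$, which applies because $d_a\ge d_J$.

Now draw $N$ and lay out $N$ slots. Alternate the following two steps until no slots remain.

- Take the next $r$ slots, or all remaining slots if there are fewer. Call their number $a$. Using the claim with $\delta=d_r$, draw a length $j\le a$ such that a run of this random length has $\mathrm{Bin}(a,1-d_r)$ survivors. If $j>0$, append $j$ to the list.
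- Take slots one at a time, retaining each with probability $\frac{1-d_r}{1-d_1}$, until one is retained. Append it as a separator.

Property 1 holds by construction. Every separator uses one slot and is preceded by its own group of $r$ slots, which gives Property 2.

Given the past, a group of $a$ slots contributes $\mathrm{Bin}(a,1-d_r)$ survivors, and a single slot contributes $\mathrm{Bin}(1,1-d_r)$ survivors. By induction on the number of remaining slots, the total given $N$ is $\mathrm{Bin}(N,1-d_r)$. Averaging over $N$ gives Property 3. ∎

*Proof of Theorem 1.* Fix $\theta\in(R,C)$. Over all random words $X$ of length at most $n$, maximize

$$
I(X;Y)-\theta\,\mathbb E|X|+\lambda\,\mathbb E\kappa_m(X). \tag{6}
$$

Let $P$ be a maximizing distribution, $Q$ its output distribution, and $V_n$ the maximum. Define

$$
\Phi(x)=D(W_x\,\|\,Q)-\theta|x|+\lambda\kappa_m(x).
$$

Moving mass from $x$ to $x'$ changes (6) at rate $\Phi(x')-\Phi(x)$. Hence every $x$ in the support of $P$ maximizes $\Phi$ among the words of length at most $n$. These are the Kuhn–Tucker conditions.

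Suppose that some $x$ in the support has a run longer than $m$. Write $x=u\,c^L\,v$, where $c^L$ is a longest run. Choose $r$ according to (1), and let $N=N_{L,r}$.

*The replacement.* Turn the list of Lemma 2 into a word $w$. Unmarked runs get the letter $c$. From left to right, each separator gets a letter that differs from $c$, from the preceding letter, and from the first letter of $v$. This is possible with four letters. Set $X'=uwv$.

If $w$ is non-empty, the runs of $X'$ are exactly those of $u$, $w$, and $v$. If $w$ is empty, the last run of $u$ might merge with the first run of $v$. In that case, we give the last run of $u$ a new letter that differs from both of its neighbors. This changes at most $L$ letters. An empty $w$ has no survivors, so it has probability at most $d_L^L$.

Let $K$ be the number of separators plus the number of changed letters. Then $|X'|\le|x|$, $\kappa_m(X')\ge\kappa_m(x)-1$, and

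$$
|x|-\mathbb E|X'|\ge L-\mathbb EN,\qquad \mathbb EK\le\mathbb E\lfloor N/(r+1)\rfloor+Ld_L^L. \tag{7}
$$

*The coupling.* Use the same deletions in $u$ and $v$ for both inputs. By Lemma 2, we can couple $c^L$ and $w$ so that they have equally many survivors. Then apply the same insertions and the same substitution offsets to the two words of survivors. The outputs $Y$ of $x$ and $Y'$ of $X'$ have equal length and differ in at most $K$ positions.

*The comparison.* Fix any input and condition on the locations of its deletions and insertions. The output letters are then independent. Each is either uniform or has probabilities $1-s,s/3,s/3,s/3$. Changing one output letter therefore changes the probability of an output by a factor of at most $e^\Gamma$.

This bound is preserved under mixtures, so it holds for both $W_x$ and $Q$. In particular, both are positive at $Y'$. It follows that

$$
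\begin{aligned}
\mathbb E\,D(W_{X'}\|Q)&=\mathbb E\,D(W_{X'}\|W_x)+\mathbb E\ln\frac{W_x(Y')}{Q(Y')}\\
&\ge\mathbb E\ln\frac{W_x(Y)}{Q(Y)}-2\Gamma\,\mathbb EK\\
&=D(W_x\|Q)-2\Gamma\,\mathbb EK .
\end{aligned}
$$

Condition (1) forces $L-\mathbb EN>0$. Combining the last display with (1) and (7) gives

$$
\mathbb E\Phi(X')-\Phi(x)\ge(\theta-R)(L-\mathbb EN)>0 .
$$

This contradicts the maximality of $\Phi(x)$. Hence $P$ is supported on $\mathcal A_m$.

By Lemma 1, $V_n\le\max(C_m-\theta,0)\,n+o(n)$. An optimal unconstrained input of length $n$ shows that $V_n\ge(C-\theta)n-o(n)$. Since $\theta<C$, we obtain $C_m=C$. Finally, (6) is at most $V_n\le(C-\theta)n+o(n)$ for every input of length $n$, which is (2). ∎

## Appendix C: Proof of Theorem 2

Throughout this appendix, assume that $d_m+s+\iota\le1/50$ and $C_m=C$. Lemma 1 with $j=1$ gives $C>0.95$. For each $n$, fix a random input $X\in\mathcal A_m$ of length $n$ whose output $Y$ satisfies

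$$
I(X;Y)=Cn-o(n).
$$

For a word $u$, let $f_X(u)$ be the upper limit, as $n\to\infty$, of the expected number of occurrences of $u$ as a substring of $X$, divided by $n$. Define $f_Y$ in the same way for $Y$, also dividing by $n$. The empty word occurs $|Y|+1$ times in $Y$. Fix $\theta$ with $\ln(5/2)<\theta<C$.

The proof has three steps. No input word can be too frequent, since otherwise we could cut it out and improve the rate. As a consequence, output words with many long runs are rare. However, the outputs of no input word can be too rare, since otherwise we could insert that word and improve the rate.

### C.1 Input frequencies

**Lemma 3.** ***No input word is too frequent:*** There is a constant $K\ge1$ such that $f_X(u)\le Ke^{-\theta|u|}$ for all non-empty words $u$.

*Proof.* We may assume that $u\in\mathcal A_m$. By enlarging $K$, we may also assume that $k=|u|\ge2m+2$. Let $\tilde u$ be $u$ without its first and last runs, so $|\tilde u|\ge k-2m$.

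Select disjoint occurrences of $u$ in $X$ greedily from the left, and let $N$ be their number. The total number of occurrences is at most $kN$. In each selected occurrence, replace $\tilde u$ by one letter that differs from both neighbors. All other runs are unchanged. The resulting word $X'$ satisfies $|X'|\le n-(k-2m-1)N$.

Let $Y'$ be the output of $X'$. Let $J$ list the starting positions and lengths of the outputs of the $N$ new letters. Replacing these outputs by independent samples from $W_{\tilde u}$ produces an output of $X$. By data processing,

$$
I(X;Y)\le I(X;Y',J)\le I(X';Y')+H(J).
$$

Given $N$, the list $J$ takes at most $\binom{2n+N}{N}3^N\le(9en/N)^N$ values. With $\phi=\mathbb EN/n$, concavity gives $H(J)\le n\phi\ln(9e/\phi)+\ln(n+1)$. Applying Lemma 1 to $X'$, we obtain

$$
C(k-2m-1)\,\phi\le\phi\ln(9e/\phi)+o(1).
$$

Hence $f_X(u)\le9e\,k\,e^{-C(k-2m-1)}$. The lemma follows because $\theta<C$. ∎

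### C.2 Output frequencies

Let $\nu(y)$ be the largest number of disjoint substrings of $y$ that each consist of $m+1$ equal letters.

**Lemma 4.** ***Long output runs are rare:*** For every word $y$,

$$
f_Y(y)\le q(y):=2K\,e^{-(\theta-d_m-3\varepsilon)|y|}\,\big(3(m+1)\varepsilon\big)^{\nu(y)} .
$$

*Proof.* The empty word has $f_Y\le2$, so let $y$ be non-empty. Put $z=e^{-\theta}\in(1/4,2/5)$.

The *span* of an occurrence of $y$ is the part of $X$ from the survivor that produced its first letter to the survivor that produced its last letter. A span contains at most $|y|$ survivors, and at most two occurrences have spans starting at the same position. Thus the expected number of occurrences with span longer than $S$ is at most

$$
2n\Pr\big(\mathrm{Bin}(S,49/50)\le|y|\big).
$$

The probability tends to zero as $S\to\infty$. We may therefore apply Lemma 3 to the finitely many spans of length at most $S$, and then let $S\to\infty$.

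An *explanation* of $y$ consists of a span $u\in\mathcal A_m$, its set of survivors, and the labeling of each position of $y$ as a read or an insertion. Its *weight* is the product of the following factors:

- $z$ for each letter of $u$;
- $d_r$ for each letter in a completely deleted run of length $r$;
- $d_m$ for every other deleted letter;
- $s/3$ for each substituted read in $y$;
- $\iota/4$ for each inserted letter in $y$.

A completely deleted run lies in the interior of $u$, so it is also a run of $X$. Hence the factors other than $z$ bound the probability of the explanation at any occurrence of $u$. It follows that $f_Y(y)$ is at most $K$ times the total weight of all explanations.

Consider the gap between two consecutive survivors with given letters. It consists of the rest of the left run, some completely deleted runs, and the beginning of the right run. The gaps with exactly $i$ completely deleted runs have total weight at most $\gamma\rho^i$, where

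$$
\gamma=(1-zd_m)^{-2}\le e^{d_m},\qquad \rho=3\sum_{r=1}^m(zd_r)^r\le2\max_{r\le m}d_r^{\,r}\le\frac1{25}.
$$

Call a position of $y$ *regular* if it is an unsubstituted read and the gap before its survivor contains no completely deleted run. Build the explanation from left to right. The choices that make the next position regular have total weight at most $z\gamma$. All other choices have total weight at most

$$
z\gamma\,\frac{\rho+s}{1-\rho}+\frac\iota4\le3\varepsilon\,z\gamma .
$$

If the first position is an insertion, its survivor contributes one further factor $4z\le2$.

No $m+1$ consecutive equal letters of $y$ can all be regular, since $u$ would then contain a run longer than $m$. Thus each of the $\nu(y)$ disjoint substrings contains an irregular position. Since

$$
(1+3\varepsilon)^{m+1}-1\le3(m+1)\varepsilon\,(1+3\varepsilon)^{m+1},
$$

the total weight is at most $2\,(z\gamma(1+3\varepsilon))^{|y|}\,(3(m+1)\varepsilon)^{\nu(y)}$. This proves the lemma. ∎

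### C.3 Inserting a rare word

**Lemma 5.** ***No output distribution is too rare:*** Let $v$ be any word of length $k$, not necessarily in $\mathcal A_m$, and let $Y_v\sim W_v$. As $k\to\infty$, uniformly in $v$,

$$
\Delta:=\mathbb E\ln\frac{W_v(Y_v)}{q(Y_v)}\le Ck+O(\ln k).
$$

*Proof.* There is a constant $g\ge1$ with $q(y)\ge e^{-gk}$ for all $k\ge1$ and $|y|\le2k$. Fix a large $k$, and set

$$
M=\lceil e^{gk}\rceil,\qquad\ell=40k^2,\qquad F=M\ell .
$$

We let $n\to\infty$ with $k$ and $v$ fixed. The constants in $O(\cdot)$ do not depend on $k$, $v$, or $n$.

*Step 1: many positions can be told apart.* Divide $X$ into frames of length $F$, ignoring a final incomplete frame. Divide each frame into $M$ blocks of length $\ell$. Scanning a frame from the left, call a block *new* if its edit distance from every earlier new block of that frame exceeds $\ell/20$. Call a frame *rich* if it has at least $M/4$ new blocks. Let $N$ be the number of rich frames.

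Each edit is a deletion, one of three substitutions, or one of four insertions. Counting edit scripts, the number of words within distance $\ell/20$ of a given block is at most

$$
\sum_{i\le\ell/20}\binom{21\ell/20}{i}8^i\le160^{\ell/20}\Big(1+\frac8{160}\Big)^{21\ell/20}\le e^{0.31\ell}.
$$

We can describe each block by a label, stating that it is new or naming a nearby earlier new block, followed by its content. The label costs $\ln M\le0.01\ell$ for large $k$. The content costs $\ell\ln4$ for a new block and at most $0.31\ell$ otherwise. If $B$ is the number of new blocks, then for large $n$,

$$
0.95\,n\le I(X;Y)\le H(X)\le0.32\,n+(\ell\,\mathbb EB+F)\ln4 .
$$

Also $B\le MN+n/(4\ell)$. Since $0.63/\ln4>0.454$, we obtain, for large $n$,

$$
\mathbb EN\ge\frac n{5F}. \tag{8}
$$

*Step 2: the modified input.* In each rich frame, choose one new block uniformly and independently. Let $T$ be the list of choices, so that

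$$
H(T\mid X)\ge\mathbb EN\,\ln(M/4).
$$

Go to the first run boundary at or after the end of each chosen block, counting the end of $X$ as a boundary. Insert there the word $c\,v\,c'$, where each of the letters $c,c'$ differs from its neighbors. The runs of $X$ and of $v$ are preserved. Call the result $X'$. Its length is $n+(k+2)N\le2n$.

We generate the output $Y'$ of $X'$ by splicing independent outputs of the inserted words into $Y$. Let $J$ be the multiset of the $N$ possibly empty intervals of $Y'$ that hold the outputs of $v$. Let $J^+$ consist of $J$ and the output lengths of the letters $c,c'$. Then $H(J^+\mid J)\le\mathbb EN\ln9$. The pair $(Y',J^+)$ determines $Y$ and the positions of the splices in $Y$. Therefore

$$
\begin{aligned}
I(X';Y')&=I(X,T;Y')\\
&\ge I(X,T;Y',J^+)-H(J^+\mid Y')\\
&\ge I(X;Y)+\mathbb EN\ln\frac M{36}-H(T\mid X,Y',J^+)-H(J\mid Y').
\end{aligned}\tag{9}
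$$

*Step 3: recovering the chosen blocks.* The $i$-th splice belongs to the $i$-th rich frame. The output of the chosen block is an interval of $Y$ that lies within the $2(\ell+m)$ letters before this splice. Revealing its endpoints costs $O(\ln k)$.

Given $X$ and $T$, the numbers of errors at the letters of this block are independent. Each is at most $2$ and has mean at most $1/50$. By Chebyshev's inequality, their sum exceeds $\ell/40$ with probability $O(1/\ell)$. Otherwise, the chosen block is the only new block of its frame within edit distance $\ell/40$ of the revealed interval. Since $\ln M=O(k)$, Fano's inequality gives

$$
H(T\mid X,Y',J^+)\le\mathbb EN\cdot O(\ln k). \tag{10}
$$

*Step 4: finding the inserted words.* Define

$$
\psi(y)=\frac{W_v(y)}{M\ell\,q(y)} .
$$

Then $\psi\le1/\ell$, and $\psi(y)=0$ for $|y|>2k$. For each interval $U$ of $Y'$, including the empty intervals, let $\psi_U$ be the value of $\psi$ at its content.

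Consider the distribution on multisets that gives each $U$, independently, multiplicity $i$ with probability $(1-\psi_U)\psi_U^i$. Entropy is at most cross-entropy, and $-\ln(1-t)\le2t$ for $t\le1/2$. Thus

$$
H(J\mid Y')\le\mathbb E\sum_{U\in J}\ln\frac1{\psi_U}+2\,\mathbb E\sum_U\psi_U .
$$

Given $X$ and $T$, each interval in $J$ has content distributed as $W_v$. The first term therefore equals $\mathbb EN\,(\ln M+\ln\ell-\Delta)$.

For the second term, an interval that does not touch a spliced piece is an interval of $Y$. By Lemma 4 and (8), such intervals contribute at most

$$
n\sum_yq(y)\psi(y)+o(n)=\frac nF+o(n)\le5\,\mathbb EN+o(n)
$$

to $\mathbb E\sum_U\psi_U$. Each spliced piece has length at most $2k+4$. It touches $O(k^2)$ intervals of length at most $2k$, which contribute $O(k^2/\ell)=O(1)$. Hence

$$
H(J\mid Y')\le\mathbb EN\,\big(\ln M-\Delta+O(\ln k)\big)+o(n). \tag{11}
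$$

*Step 5: comparison with capacity.* Substituting (10) and (11) into (9) gives

$$
I(X';Y')\ge Cn+\mathbb EN\,\big(\Delta-O(\ln k)\big)-o(n).
$$

On the other hand, Lemma 1 gives $I(X';Y')\le Cn+C(k+2)\,\mathbb EN+o(n)$. By (8), we may divide by $\mathbb EN$ and let $n\to\infty$. ∎

### C.4 Completing the proof

If $3(m+1)\varepsilon\ge1$, then (4) is trivial. Otherwise, apply Lemma 5 to $v=(\mathtt A^L\mathtt G^L)^j$, which has length $k=2jL$. Its output is the concatenation of $2j$ independent outputs of runs of length $L$. Hence

$$
H(Y_v)\le2jH_L,\qquad\mathbb E|Y_v|\ge2jL(1-d_L),\qquad\mathbb E\nu(Y_v)\ge2j\pi_L .
$$

Since $\theta-d_m-3\varepsilon>0$, the definition of $q$ gives

$$
\Delta\ge2j\left[(\theta-d_m-3\varepsilon)L(1-d_L)+\pi_L\ln\frac1{3(m+1)\varepsilon}-H_L\right]-\ln(2K).
$$

Divide by $2j$, let $j\to\infty$, and then let $\theta\to C$. We obtain

$$
\pi_L\ln\frac1{3(m+1)\varepsilon}\le L\,(Cd_L+d_m+3\varepsilon)+H_L .
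$$

This implies (4), because $C\le\ln4$ and $d_m\le d_L$. ∎

## Appendix D: Proof of Theorem 3

In both models, $\Gamma=\Lambda+O(1)$. Also $C\to\ln4$, by Lemma 1 with $j$ fixed and arbitrarily large. Every limit $m$ considered below is at least a constant multiple of $\Lambda$. Therefore

$$
\Gamma\,\sup_{L>m}Ld_L^L\le\Gamma\,\sup_{L>m}Ld_{\max}^L\to0 . \tag{12}
$$

All estimates below are uniform in $L$.

### D.1 Exponential growth

Write $t(L)=Lpe^{\alpha(L-1)}$, so that $t(L_p)=\ln\Lambda$. For $x\ge0$, we have $t(L+x)\ge e^{\alpha x}t(L)$. If $L=L_p+O(1)$, then $L\sim\Lambda/\alpha$ and $d_L=O(\ln\Lambda/\Lambda)$.

**Upper bound.** Let $L_0=\lceil L_p+\delta\rceil$ and $m=L_0-1\le\lfloor L_p+\delta\rfloor$. Choose a constant integer $j\ge1$ and a constant $\xi\in(0,1)$ such that

$$
(1-\xi)(1-e^{-\alpha j})\,e^{\alpha\delta}=1+\eta\qquad\text{with }\eta>0 .
$$

By the assumption on $\alpha$, there is a constant $R<\ln4$ with $Rd_{\max}>2\alpha(1-d_{\max})$. We verify (1) with $\lambda=1$ and $r=L_0-j$ for every $L\ge L_0$. Write $N=N_{L,r}$.

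First suppose that $d_L=d_{\max}$. Since $d_r\to0$ and $r\sim\Lambda/\alpha$,

$$
R(L-\mathbb EN)=\big(Rd_{\max}-o(1)\big)L,\qquad\frac{2\Gamma\,\mathbb EN}{r+1}=\big(2\alpha(1-d_{\max})+o(1)\big)L .
$$

The difference tends to infinity. Together with (12), this gives (1).

Now suppose that $d_L<d_{\max}$, and write $L=L_0+i$. Then $L\le1+\Lambda/\alpha<2(r+1)$. The variable $Z=L-N$ is binomial. By (3), its mean $\mu$ satisfies

$$
\mu\ge t(L)(1-e^{-\alpha j})\ge e^{\alpha i}e^{\alpha\delta}(1-e^{-\alpha j})\ln\Lambda .
$$

Hence $(1-\xi)\mu\ge(1+\eta+\alpha i)\ln\Lambda$. Markov's inequality applied to $\xi^Z$ gives

$$
\mathbb E\left\lfloor\frac N{r+1}\right\rfloor=\Pr(Z<i+j)\le\xi^{-i-j}e^{-(1-\xi)\mu}\le\xi^{-j}\Lambda^{-1-\eta}\big(\xi^{-1}\Lambda^{-\alpha}\big)^i .
$$

For small $p$, the last factor is at most one. The right side of (1) is then $1+o(1)$, while the left side $R\mu$ tends to infinity. Thus (1) holds for all $L>m$, and Theorem 1 gives $m^*\le m$.

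**Lower bound.** Let $L=\lfloor L_p-\delta\rfloor$ and $m=L-1$. Then $Ld_L\le e^{-\alpha\delta}\ln\Lambda$ and $d_L\to0$, so Theorem 2 applies for small $p$.

We claim that $d_r^{\,r}\le p$ for all $r\le m$. This is clear for $r=1$. For $2\le r\le\Lambda/(2\alpha)$, it follows from $d_r\le\sqrt p$. For larger $r\le m$, it follows from $d_r\le e^{-2\alpha}$, which holds for small $p$. Hence $\varepsilon=O(p)$, and

$$
\ln\frac1{3(m+1)\varepsilon}\ge\Lambda-O(\ln\Lambda).
$$

An error-free run contributes to $\pi_L$. Since $Ld_L^2\to0$ and $Lp\to0$,

$$
\pi_L\ge(1-d_L-s-\iota)^L=e^{-Ld_L-o(1)}\ge(1-o(1))\,\Lambda^{-e^{-\alpha\delta}} .
$$

The left side of (4) is thus at least $(1-o(1))\Lambda^{1-e^{-\alpha\delta}}$. By (5), the right side is $O(\ln\Lambda)$. So (4) fails for small $p$, which gives $C_m<C$ and $m^*\ge L$.

### D.2 Linear growth

Let $m_0=\sqrt{\Lambda/\alpha}$. Then $\alpha m_0\to0$, so $d_r\to0$ for all $r=O(m_0)$.

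**Upper bound.** Take $R=\lambda=1$, $r=\lceil2m_0\rceil$, and $m=2r\le4m_0+2$. For $L>m$, we have $d_L-d_r\ge\alpha r\ge4\Lambda/r$. By (3), the left side of (1) is at least $4\Lambda L/r$. By (12), the right side is at most $2\Gamma L/r+1+o(1)$. Since $L/r\ge2$, condition (1) holds for small $p$.

**Lower bound.** Take $m=\lfloor\sqrt b\,m_0/4\rfloor$ and $L=2m$. Since $a<2$, we have $Lp\Lambda\to0$, and so

$$
Ld_L\le\tfrac14b\Lambda+o(1).
$$

For $2\le r<m$, we have $d_{r+1}/d_r\le r/(r-1)$. Therefore $d_{r+1}^{\,r+1}\le4d_{r+1}\,d_r^{\,r}\le d_r^{\,r}$ for small $p$. It follows that $\varepsilon\le s+\iota+d_1+d_2^2=O(p+\alpha^2)$, and

$$
\ln\frac1{3(m+1)\varepsilon}\ge(b-o(1))\Lambda .
$$

With probability tending to one, a run of length $L$ suffers no substitution, no insertion, and fewer than $m$ deletions. The last statement follows from Markov's inequality, since $Ld_L=o(m)$. Thus $\pi_L\to1$, and the left side of (4) is at least $(b-o(1))\Lambda$.

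By (5), the right side of (4) is at most $\frac34b\Lambda+O(\ln\Lambda)$. So (4) fails for small $p$, and $m^*\ge m+1\ge\sqrt b\,m_0/4$.

Finally, in both models we verified (1) with $\lambda=1$. Condition (1) remains true when $m$ is increased, which gives the last statement of the theorem. ∎
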